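# Duality gaps of stochastic unit commitment with small units on arbitrary DC networks

Claude

*Autonomous unpublished manuscript*

**Abstract**
We bound the duality gap of two-stage and multi-stage stochastic unit commitment on connected DC networks in which load and production can be shed without limit at every bus. Let ρ be the largest ratio between the capacity of a unit and the limit of a line that it affects, and suppose that thermal production is at most of the order of demand. We show that sampling one policy per unit from the convexified problem increases the expected cost by a fraction O(√ρ) of the cost of shedding all demand, plus a system-wide balancing term. The constants do not depend on the network, the horizon or the scenario tree, and the order √ρ is optimal. The proof rests on the fact that a spanning tree is the worst case for Gaussian injections. If only existing demand and supply can be curtailed, the bound holds with a logarithmic factor and the smallest line limit, and some logarithmic factor is necessary. A weaker bound holds for lossless AC power flow with a margin on the lines. Under a condition on the first-stage variables, the DC bounds extend to scenario decomposition and give a termination guarantee for its asynchronous implementation.

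**Keywords** Stochastic programming · Unit commitment · Duality gap · Primal recovery · Electrical networks

**Mathematics Subject Classification** 90C15 · 90C11 · 90C46 · 52A40

## 1 Motivation

Stochastic unit commitment (SUC) schedules indivisible generating units under uncertainty. Large instances are solved by Lagrangian decomposition, which supplies a lower bound on the cost, and by heuristics, which supply schedules. Aravena and Papavasiliou [1] reach gaps of 1% in this way on a system with 656 units, 679 buses, 1037 lines, 96 periods and 120 scenarios. They prove that their asynchronous dual iterations converge. Their algorithm, however, reaches its target only if the duality gap is small and the heuristics find a good schedule. Neither is guaranteed.

We study these two questions for the problem

$$z^*:=\min\Big\{\sum_{g=1}^G c_g+\sum_s q_s\,Q_s(\boldsymbol p_s)\ :\ (c_g,\boldsymbol p_g)\in\mathcal X_g,\ g=1,\dots,G\Big\}.\tag{1}$$

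A *state* $s=(i,t)$ consists of one of $N$ scenarios and one of $T$ periods, and $q_s=q_i$ is the probability of the scenario. The nonempty compact set $\mathcal X_g$ contains the *policies* of unit $g$, each described by its expected cost $c_g$ and its productions $p_{g,s}\in[0,\bar P_g]$. This set is otherwise arbitrary. It can encode minimum up and down times, ramp rates, outages, and non-anticipativity on any scenario tree.

The network cost in a state is

$$Q_s(\boldsymbol p):=\min_{\boldsymbol e,\boldsymbol o\ge0}\ V\sum_n e_n\tag{2}$$

$$\text{s.t.}\quad b_n=\sum_{g:\,n(g)=n}p_g+W_n-D_n+e_n-o_n\quad\forall n,\tag{3}$$

$$\sum_n b_n=0,\qquad |(H\boldsymbol b)_l|\le F_l\quad\forall l.\tag{4}$$

Here $n(g)$ is the bus of unit $g$, $D_n\ge0$ is demand, $W_n\ge0$ is renewable supply, and $V$ is the value of lost load. The variables $e_n$ and $o_n$ are load and production shedding, as in [1, App. A]. Column $n$ of $H$ is the DC flow caused by sending one unit of power from bus $n$ to a reference bus, and $F_l$ is the limit of line $l$. Demand, renewable supply and the network may all depend on $s$.

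The units in (1) are coupled in every line, period and scenario. In the instance above this gives more than $10^7$ coupling constraints for 656 units. Our aim is a guarantee that does not count these constraints.

### 1.1 Relevant literature

The classical estimates of the duality gap use the Shapley–Folkman lemma. Aubin and Ekeland [2] obtain a bound proportional to the number of coupling constraints, and Bertsekas et al. [3] develop this argument for deterministic unit commitment. Takriti and Birge [18] give a stochastic version that grows with the scenario tree. Dentcheva and Römisch [9] compare the gaps of different decompositions. Vujanic et al. [20] recover feasible solutions by tightening the coupling constraints in proportion to their number or rank. Bounds that count constraints become uninformative once the constraints outnumber the units.

A second approach samples the decisions of the units independently. Raghavan and Thompson [16] analyze it for constraints with nonnegative coefficients and large capacities. Their argument does not apply to (4), because a line flow can be a small difference of large terms, and its fluctuations can then be of order $\bar P_g\sqrt G$. Brown and Zhang [5] prove asymptotic optimality for many subproblems that share a fixed set of resources. Bonnans et al. [4] obtain bounds that hold in any dimension for smooth aggregate costs. The function $Q_s$ is not smooth, and absorbing the sampling error bus by bus can cost a constant fraction of the value of production when each bus hosts few units.

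The closest network result is due to Kanoria et al. [12]. They determine, up to logarithmic factors, the cost of independent injections on uniform one-dimensional grids with soft line limits, and they obtain better rates in two dimensions. Their analysis uses the symmetry of these grids. Proposition 2 below extends their one-dimensional rate, as an upper bound with hard limits, to every network.

### 1.2 Contributions

Let $z^U$ be the Lagrangian bound obtained by decomposing (1) over units. Let $\mathsf D$ be expected total demand, $\mathsf M$ expected total thermal production in the convexified solution, and $\bar P=\max_g\bar P_g$. Suppose that the network is connected in every state, and that no unit exceeds a fraction $\rho$ of the limit of any line that it affects. Our main result, Theorem 2, is

$$z^*-z^U\ \le\ V\Big(2\pi\sqrt{\rho\,\mathsf D\,\mathsf M}+\sqrt{2T\bar P\,\mathsf M}\Big).$$

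Independent sampling achieves this bound in expectation. If $\mathsf M\le\mathsf D$, the gap as a fraction of $V\mathsf D$ is bounded in terms of two ratios only: unit size to line limit, and unit size to average system demand. To our knowledge, this is the first such bound for arbitrary DC networks and scenario trees.

We complement it with four results:

- If shedding is limited to existing demand and supply, a similar bound holds with the smallest line limit and a factor $\log^{3/4}$ of the system size (Theorem 3).
- For lossless AC power flow with fixed voltages, a cube-root bound holds if the convexified schedule leaves a margin on the lines. It is informative when the number of lines is comparable to the number of running units (Theorem 4).
- For two-stage problems with suitable first-stage variables, the DC bounds apply to scenario decomposition. They yield a termination guarantee for the algorithm of [1] with a new recovery step (Theorem 5).
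- The order $\sqrt\rho$ is optimal, and a factor $\log^{1/2}$ is necessary when shedding is limited (Theorem 6).

### 1.3 Notation and paper organization

We write $D_s$ for total demand in state $s$, so that $\mathsf D=\sum_sq_sD_s$. The number of lines is $L$, the smallest line limit over all states is $F$, and $\ell:=\ln(2+G+L)$. The matrix $A$, with $A_{lg}:=H_{l,n(g)}$, maps productions to flows. Positive and negative parts are denoted by $x^+$ and $x^-$, and $C$ denotes an absolute constant.

Section 2 introduces the relaxation and the assumptions. Section 3 analyzes random injections. Section 4 presents the recovery guarantees, and Sect. 5 carries them over to scenario decomposition. Section 6 gives lower bounds and Sect. 7 concludes. All proofs are in Appendix B.

## 2 Unit decomposition in stochastic programming

Pricing the production of each unit in each state separates (1) into unit subproblems and network subproblems. Since $Q_s$ is convex, the best resulting bound $z^U$ is the value of (1) with each $\mathcal X_g$ replaced by its convex hull.

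**Definition 1** (*Independent recovery*) A *convexified schedule* is a collection of points $(\bar c_g,\boldsymbol m_g)\in\operatorname{conv}\mathcal X_g$. Its production is $M_s:=\sum_gm_{g,s}$ in state $s$, and $\mathsf M:=\sum_sq_sM_s$ in total. Independent recovery draws policies $(c_g,\boldsymbol p_g)\in\mathcal X_g$ with means $(\bar c_g,\boldsymbol m_g)$, independently across units.

The weights in a column generation master problem provide such distributions. Policies are drawn once, before any uncertainty is revealed, so all unit and non-anticipativity constraints hold. Only the network cost needs analysis.

**Assumption 1** (*Connectedness*) In every state, the lines in service form a connected network with positive susceptances $B_l$ and positive limits $F_l$.

**Assumption 2** (*Granularity*) There are $\rho>0$ and an integer $k\ge1$ such that, in every state, all but at most $k-1$ lines satisfy $\bar P_g\le\rho F_l$ whenever $A_{lg}\ne0$. The remaining lines are called *exempt*.

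Assumption 1 is in force throughout. Assumption 2 always holds with $k=1$ and $\rho=\bar P/F$, and it often holds with a smaller $\rho$. For example, if the reference bus is in the transmission grid, a radial feeder is compared only with the units connected to it.

## 3 Random injections in DC networks

In this section we fix a state and consider independent deviations $\xi_g$ with mean zero and total variance $S$. We treat radial networks first and then reduce the general case to them.

### 3.1 Radial networks

On a tree, each flow is the sum of the deviations on one side of a line.

**Proposition 1** *If the network is a tree and the $\xi_g$ are Gaussian, then for all $r>0$,*

$$\mathbb P\big[\|A\boldsymbol\xi\|_\infty\le r\big]\ \ge\ \exp\Big(-\frac{\pi^2S}{8r^2}\Big).\tag{5}$$

### 3.2 Meshed networks

By Thomson's principle [14], the DC flow minimizes $\sum_lX_lf_l^2$ subject to flow conservation, where $X_l=1/B_l$. This also defines the flow when some reactances $X_l$ vanish. We call a connected network *admissible* if $X_l\ge0$ for all $l$ and every cycle contains a line with $X_l>0$. The minimizer is then unique and linear in the injections. A removed line corresponds to a zero row of $H$.

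Kirchhoff's theorem expresses $H$ as an average over spanning trees [14]. This alone does not give (5), since every tree has its own small set of acceptable injections. We use instead the classical fact that a change in one line changes $H$ by a matrix of rank one.

**Lemma 1** *Let $H$ be the matrix of an admissible network that contains a cycle. Then $H$ is a convex combination of the matrices $H'$ and $H''$ of two admissible networks, each with fewer lines of positive reactance, and $\operatorname{rank}(H'-H'')\le1$.*

Along a segment of rank one, the rows of a matrix form a *shadow system*. A theorem of Campi and Gronchi [6], extended to Gaussian measure by Cordero-Erausquin et al. [8], then implies that the probability in (5) is smallest at an endpoint. Repeating the argument leads to a tree.

**Theorem 1** *Inequality (5) holds for independent centered Gaussian deviations on every connected DC network with positive susceptances.*

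### 3.3 Rebalancing

In a large system the probability in (5) can be exponentially small. Nevertheless, a set of this measure lies close to a typical Gaussian vector. The same principle is used in discrepancy minimization [17]. It lets us bound the correction needed to keep all lines within their limits, for deviations of any distribution.

**Proposition 2** *Let the $\xi_g$ be independent, with mean zero and total variance $S$. Let $\mathcal E\subseteq\mathbb R^G$ be a subspace of codimension at most $k$. Then for all $r>0$,*

$$\mathbb E\min\big\{\|\boldsymbol\xi-\boldsymbol\eta\|_1:\ \boldsymbol\eta\in\mathcal E,\ \|A\boldsymbol\eta\|_\infty\le r\big\}\ \le\ \frac{\pi^2S}{2r}+\sqrt{\pi kS}.$$

The electrical structure is essential. If $A$ were a Hadamard matrix and $\xi_g=\pm1$, the constraint would force $\|\boldsymbol\eta\|_2\le r$, and the correction would be at least $G-r\sqrt G$.

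## 4 Primal recovery

### 4.1 Nodal shedding

Freeing a fraction $\alpha$ of every line costs at most $\alpha VD_s$. By Proposition 2, fitting the sampling error into this margin costs about $\rho VM_s/\alpha$. Balancing the two costs gives the main result.

**Theorem 2** *Let Assumptions 1 and 2 hold. Independent recovery from a convexified schedule of value $\bar z$ gives a feasible solution of (1)–(4) with expected cost at most $\bar z+\Gamma$, where*

$$\Gamma:=V\Big(2\pi\sqrt{\rho\,\mathsf D\,\mathsf M}+\sqrt{2kT\bar P\,\mathsf M}\Big).\tag{6}$$

*In particular, $z^*-z^U\le\Gamma$, with $\mathsf M$ taken at an optimal convexified schedule.*

### 4.2 Limited shedding

In (2)–(4), $e_n$ may exceed local demand and $o_n$ may exceed local supply. They then act as a backup generator and a dump load. We define *limited shedding* by the additional constraints

$$e_n\le D_n,\qquad o_n\le W_n+\sum_{g:\,n(g)=n}p_g\qquad\forall n.\tag{7}$$

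Corrections that are small on average no longer suffice, because each unit must be able to carry its own. The next lemma spreads them evenly.

**Lemma 2** *Let $A_\sigma:=A\operatorname{diag}(\boldsymbol\sigma)$ with $\boldsymbol\sigma\in[0,1]^G$, and let $\beta>0$. There is a $G\times G$ matrix $\Phi$ whose rows have Euclidean norm at most $\beta$, such that the rows of $A_\sigma(I-\Phi)$ have Euclidean norm at most $9\sqrt{1+\log_2G}/\beta$.*

It follows that curtailment alone can nearly reproduce the flows of a slightly reduced convexified schedule.

**Proposition 3** *Let $p_g\in[0,\bar P]$ be independent with means $m_g$, and let $0<\alpha\le1/2$. Then*

$$\mathbb E\min_{0\le\boldsymbol y\le\boldsymbol p}\big\|A\big(\boldsymbol y-(1-\alpha)\boldsymbol m\big)\big\|_\infty\ \le\ \frac{C\bar P\,\ell^{3/2}}{\alpha}.$$

**Theorem 3** *Let Assumption 1 hold and impose (7). Independent recovery from a convexified schedule of value $\bar z$ has expected cost at most $\bar z+\hat\Gamma$, where*

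$$\hat\Gamma:=CV\ell^{3/4}\Big(\mathsf D\sqrt{\bar P/F}+\sqrt{T\bar P\,\mathsf D}\Big).\tag{8}$$

### 4.3 Lossless AC power flow

Proposition 2 holds for all positive susceptances, so it applies to linearizations of the AC equations. Consider (2)–(3), without (7). Require that $\boldsymbol b$ be the net outflow of the line flows $B_l\sin\theta_l$, where $\theta_l$ is the difference of the bus angles across line $l$. Let $Q^{AC}_s(\boldsymbol p;a)$ be the optimal value under the constraints $|\theta_l|\le\pi/3$ and $|B_l\sin\theta_l|\le F_l-a$.

**Theorem 4** *Let Assumption 1 hold. Suppose that $F_l\le B_l\sin(\pi/3)$ for all lines and that $\rho_0:=\bar P/F\le1/3$. Then independent recovery from any convexified schedule satisfies*

$$\mathbb E\sum_sq_sQ^{AC}_s(\boldsymbol p_s;0)\le\sum_sq_sQ^{AC}_s\big(\boldsymbol m_s;2\rho_0^{2/3}F\big)+V\Big(\rho_0^{1/3}(3\mathsf M+2TL\bar P)+\sqrt{T\bar P\,\mathsf M}\Big).$$

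This bounds the cost of indivisibility relative to a schedule with a margin. It does not bound the gap caused by the nonconvexity of the AC equations.

## 5 Asynchronous scenario decomposition

We now let (1) be a bounded two-stage mixed-integer linear program. Unit $g$ has first-stage variables $\boldsymbol v_g\in\mathcal V_g$. The set $\mathcal Y_{g,i}$ contains its feasible triples of first-stage decision, cost and production in scenario $i$, and it projects onto $\mathcal V_g$.

Let $h_i(\boldsymbol v)$ be the optimal total cost of scenario $i$ given $\boldsymbol v$. Let $\check h_i$ be its convex envelope on $\mathcal U:=\prod_g\operatorname{conv}\mathcal V_g$. Scenario decomposition gives the bound $z^S=\min_{\boldsymbol u\in\mathcal U}\sum_iq_i\check h_i(\boldsymbol u)$ [7].

Different scenarios may represent the same $\boldsymbol u_g$ by different mixtures of schedules. We need one mixture that serves them all.

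**Assumption 3** (*Common mixture*) For each $\boldsymbol u_g\in\operatorname{conv}\mathcal V_g$ there is a distribution $\kappa_g(\boldsymbol u_g)$ on $\mathcal V_g$ with the following property. For every $i$ and every $(\boldsymbol u_g,\bar c,\boldsymbol m)\in\operatorname{conv}\mathcal Y_{g,i}$, some random $(\boldsymbol v_g,c,\boldsymbol p)\in\mathcal Y_{g,i}$ satisfies $\boldsymbol v_g\sim\kappa_g(\boldsymbol u_g)$, $\mathbb Ec\le\bar c$ and $\mathbb E\boldsymbol p=\boldsymbol m$.

Appendix A verifies this assumption for the three unit types of [1], after a change of first-stage variables. We do not claim it for ramp-limited units described only by commitment and startup variables.

In our sign convention, the algorithm of [1] minimizes $f_0^\mu(\boldsymbol x)+\sum_if_i(\boldsymbol x_i)$, where $\mu>0$, $\boldsymbol u_0\in\mathcal U$ and

$$f_i(\boldsymbol x_i):=\max_{\boldsymbol v}\{\boldsymbol x_i^T\boldsymbol v-q_ih_i(\boldsymbol v)\},\qquad f_0^\mu(\boldsymbol x):=\max_{\boldsymbol u\in\mathcal U}\Big\{-\sum_i\boldsymbol x_i^T\boldsymbol u-\frac\mu2\|\boldsymbol u-\boldsymbol u_0\|_2^2\Big\}.$$

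Its lower bound on $z^*$ is $-f_0^0-\sum_if_i$, evaluated at delayed multipliers. The algorithm already computes the maximizer $\boldsymbol u(\boldsymbol x)$ in $f_0^\mu$. We generate primal candidates from it by drawing $\boldsymbol v_g\sim\kappa_g(\boldsymbol u_g(\boldsymbol x))$ independently.

**Theorem 5** *Let Assumptions 1–3 hold. Let $\bar\Gamma$ be (6) with $\mathsf M$ replaced by $T\sum_g\bar P_g$, or let it be (8) if shedding is limited.*

*(a) We have $z^*-z^S\le\bar\Gamma$.*

*(b) Suppose that the current and delayed multipliers converge with probability 1 to a minimizer of $f_0^\mu+\sum_if_i$. Suppose also that candidates are drawn with fresh randomness at infinitely many iterations, and that each is eventually evaluated. Then, with probability 1, the algorithm reaches any tolerance larger than $\bar\Gamma+\mu\operatorname{diam}(\mathcal U)^2/2$ in finitely many iterations.*

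The convergence required in (b) is given by [1, Thm. 1] under the delay, stepsize and existence assumptions stated there.

## 6 Worst-case instances

The following instances have two stages and one period. They satisfy Assumptions 1–3 with $\bar P=1$, $F=m$, $k=1$ and $\rho=1/m$.

**Theorem 6** *(a) For all integers $m\ge192$ and $J\ge1$, there is an instance of (1)–(4) with $Jm$ units and $\mathsf D=3Jm/2$ such that*

$$z^*-\max\{z^U,z^S\}\ge V\mathsf D\sqrt\rho\,/42.$$

*(b) For all sufficiently large $m$, there is an instance with limited shedding, $m^2$ units and $\mathsf D=2m^2$ such that*

$$z^*-\max\{z^U,z^S\}\ge V\mathsf D\sqrt{\rho\,\ell}\,/C.$$

As $J$ grows, the second term in (6) becomes negligible. Part (a) therefore shows that the first term is optimal up to a constant, whatever recovery method is used. Part (b) shows that the dependence on system size in (8) cannot be removed entirely.

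## 7 Conclusions

In DC models with nodal shedding, the duality gap of SUC is controlled by the size of the units relative to the lines and to system demand. The number of coupling constraints does not enter the bound, and independent sampling achieves the optimal order.

The bounds are priced at the value of lost load, and they do not certify the 1% gaps observed in [1] for large thermal plants. They are most relevant when units are small, as in the joint scheduling of transmission and distribution systems. Two questions remain open: (*i*) the exact power of $\ell$ under limited shedding, which lies between $1/2$ and $3/4$, and (*ii*) whether the AC bound can be freed from the number of lines.

## Appendix

## A Formulation of the first-stage variables

*Fast units* have no first-stage variables, so Assumption 3 is immediate.

For *slow units*, we use one indicator $v_I$ for each possible maximal interval $I$ of operation, as in extended formulations such as [11]. Ramp constraints do not link distinct intervals. The feasible pairs of cost and production are therefore $\sum_Iv_I\boldsymbol y_I$, where each $\boldsymbol y_I$ ranges over its own set $Y_{i,I}$. A point of $\operatorname{conv}\mathcal Y_{g,i}$ thus has $(\bar c,\boldsymbol m)=\sum_Iu_I\bar{\boldsymbol y}_I$ with $\bar{\boldsymbol y}_I\in\operatorname{conv}Y_{i,I}$.

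Let $\kappa_g(\boldsymbol u_g)$ be any distribution on $\mathcal V_g$ with mean $\boldsymbol u_g$. Drawing each $\boldsymbol y_I\in Y_{i,I}$ with mean $\bar{\boldsymbol y}_I$, independently of $\boldsymbol v_g$, verifies the assumption. Without ramp constraints, the same argument applies hour by hour in the original variables.

For *static units*, we use the commitment and the set point, and define the set point to be zero when the unit is off. We assume convex production costs. Given means $(u,\bar w)$, let $\kappa_g$ commit the unit with probability $u$, at set point $\bar w/u$. The constraints of a committed unit are convex. Replacing all committed points of a mixture by their average therefore preserves feasibility and mean production, and does not increase the cost.

## B Proofs

We use three published results. Throughout, $\boldsymbol Y$ is a standard Gaussian vector and the $\varepsilon_g$ are independent uniform signs.

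**Theorem 7** ([8, Thm. 3.5]) *If $A_1$ has rank at most one and $r>0$, then $t\mapsto1/\mathbb P[\|(A_0+tA_1)\boldsymbol Y\|_\infty\le r]$ is convex.*

This is the cited theorem for Gaussian measure and the shadow system formed by the convex hulls of the rows of $\pm(A_0+tA_1)/r$.

**Theorem 8** ([19]) *For every closed set $K$ of positive Gaussian measure, $\mathbb E\operatorname{dist}(\boldsymbol Y,K)^2\le-2\ln\mathbb P[\boldsymbol Y\in K]$.*

This is Talagrand's transportation inequality, applied to Gaussian measure conditioned on $K$.

**Theorem 9** (Contraction [15]) *Let $\Lambda\subset\mathbb R^G$ be bounded, let $\psi:\Lambda\to\mathbb R$ be bounded, let $\varphi:\mathbb R\to\mathbb R$ be 1-Lipschitz, and let $\sigma_g\ge0$. Then*

$$\mathbb E\sup_{\boldsymbol\lambda\in\Lambda}\Big[\psi(\boldsymbol\lambda)+\sum_g\varepsilon_g\sigma_g\varphi(\lambda_g)\Big]\le\mathbb E\sup_{\boldsymbol\lambda\in\Lambda}\Big[\psi(\boldsymbol\lambda)+\sum_g\varepsilon_g\sigma_g\lambda_g\Big].$$

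**Proof of Proposition 1** Root the tree at the reference bus. Up to sign, each flow equals $Z_{\mathcal J}:=\sum_{g\in\mathcal J}\xi_g$, where $\mathcal J$ is the set of units below the line. Any two of these sets are nested or disjoint. Extend the nonempty ones to a binary hierarchy, that is, a family of nested or disjoint sets that contains the full set and in which every non-singleton is the disjoint union of two members.

Let $\mathcal A_{\mathcal J}$ be the event that $|Z_{\mathcal J'}|\le r$ for all members $\mathcal J'\subseteq\mathcal J$. Put

$$\omega:=\frac\pi{2r},\qquad\psi_{\mathcal J}:=\mathbb E\big[\cos(\omega Z_{\mathcal J})\mathbf 1_{\mathcal A_{\mathcal J}}\big].$$

For a singleton of variance $\sigma_g^2$, we have $\mathbb E\cos(\omega\xi_g)=e^{-\omega^2\sigma_g^2/2}$. The contributions of the intervals $[r,3r],[3r,5r],\dots$ alternate in sign and decrease in magnitude, and the first is nonpositive. Hence $\psi_{\{g\}}\ge e^{-\omega^2\sigma_g^2/2}$.

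Now let $\mathcal J$ be the disjoint union of members $\mathcal J_1$ and $\mathcal J_2$. On $\mathcal A_{\mathcal J_1}\cap\mathcal A_{\mathcal J_2}$ we have $|Z_{\mathcal J}|\le2r$, and the cosine is nonpositive when $r<|Z_{\mathcal J}|\le2r$. Therefore

$$\psi_{\mathcal J}\ge\mathbb E\big[\cos(\omega Z_{\mathcal J_1}+\omega Z_{\mathcal J_2})\mathbf 1_{\mathcal A_{\mathcal J_1}}\mathbf 1_{\mathcal A_{\mathcal J_2}}\big]=\psi_{\mathcal J_1}\psi_{\mathcal J_2}.$$

The equality uses independence and the fact that the sine terms vanish by symmetry. For the full set we obtain $\mathbb P[\mathcal A_{\mathcal J}]\ge\psi_{\mathcal J}\ge e^{-\omega^2S/2}$, which implies (5). □

**Proof of Lemma 1** Choose a line $l$ on a cycle with $X_l>0$. Removing it leaves an admissible network, with matrix $H'$. Let $\boldsymbol\phi$ be the circulation with $\phi_l=1$ that minimizes $R:=\sum_{j\ne l}X_j\phi_j^2$.

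By linearity, the flow of least energy with injections $\boldsymbol b$ and $f_l=\tau$ is $H'\boldsymbol b+\tau\boldsymbol\phi$. Up to a term independent of $\tau$, its energy is

$$2\tau\,\boldsymbol a^T\boldsymbol b+(X_l+R)\tau^2,\qquad\text{where}\quad\boldsymbol a^T\boldsymbol b:=\sum_{j\ne l}X_j\phi_j(H'\boldsymbol b)_j.$$

Minimizing over $\tau$ gives $H=H'-\boldsymbol\phi\boldsymbol a^T/(X_l+R)$.

If $R=0$, then $\boldsymbol a=0$ and we take $H''=H'$. If $R>0$, every cycle through $l$ contains another line of positive reactance. Setting $X_l=0$ then gives an admissible network, with matrix $H''=H'-\boldsymbol\phi\boldsymbol a^T/R$, and $H=(X_lH'+RH'')/(X_l+R)$. □

**Proof of Theorem 1** We prove (5) for admissible networks, by induction on the number of lines of positive reactance. A network without cycles is covered by Proposition 1. Otherwise, apply Lemma 1. Selecting, repeating and scaling columns does not increase rank. By Theorem 7, the probability for $H$ is thus at least the smaller of the probabilities for $H'$ and $H''$, and both satisfy (5). □

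The same induction shows that $|H_{ln}|\le1$ for all $l$ and $n$.

**Proof of Proposition 2** Denote the minimum by $\Psi(\boldsymbol\xi)$, and note that $\Psi$ is convex.

Suppose first that $\boldsymbol\xi=\Sigma\boldsymbol Y$ with $\Sigma=\operatorname{diag}(\boldsymbol\sigma)$. Define

$$K:=\{\boldsymbol y:\|A\Sigma\boldsymbol y\|_\infty\le r\},\qquad\mathcal E':=\{\boldsymbol y:\Sigma\boldsymbol y\in\mathcal E\}.$$

The subspace $\mathcal E'$ has codimension at most $k$. By Prékopa's theorem, the Gaussian measure of a section of $K$ parallel to $\mathcal E'$ is an even log-concave function of its offset. The central section therefore has measure at least $\mathbb P[\boldsymbol Y\in K]$.

Split $\boldsymbol Y$ into its components in $\mathcal E'$ and orthogonal to it. Theorem 8, applied within $\mathcal E'$, and Theorem 1 give

$$\mathbb E\operatorname{dist}(\boldsymbol Y,K\cap\mathcal E')^2\le k+\frac{\pi^2S}{4r^2}.\tag{9}$$

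Since $\|\Sigma\boldsymbol y\|_1\le\sqrt S\|\boldsymbol y\|_2$, it follows that

$$\mathbb E\Psi(\Sigma\boldsymbol Y)\le\frac{\pi S}{2r}+\sqrt{kS}.\tag{10}$$

For general $\boldsymbol\xi$, let $\boldsymbol\xi'$ be an independent copy. Jensen's inequality gives $\mathbb E\Psi(\boldsymbol\xi)\le\mathbb E\Psi(\boldsymbol\xi-\boldsymbol\xi')$. The vector $\boldsymbol\xi-\boldsymbol\xi'$ has the distribution of $(|\xi_g-\xi'_g|\operatorname{sign}Y_g)_g$, with $\boldsymbol Y$ independent of $(\boldsymbol\xi,\boldsymbol\xi')$. Moreover, $\operatorname{sign}Y_g=\mathbb E[\sqrt{\pi/2}\,Y_g\mid\operatorname{sign}Y_g]$.

A second use of Jensen's inequality gives $\mathbb E\Psi(\boldsymbol\xi)\le\mathbb E\Psi(\Sigma\boldsymbol Y)$, where $\sigma_g=\sqrt{\pi/2}\,|\xi_g-\xi_g'|$. Apply (10) conditionally on $\boldsymbol\sigma$. The claim follows from $\mathbb E\sum_g\sigma_g^2=\pi S$ and the concavity of the square root. □

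**Proof of Theorem 2** Expected unit costs are preserved. We fix a state, drop its index, and show that independent productions with mean $\boldsymbol m$ satisfy

$$\mathbb EQ(\boldsymbol p)-Q(\boldsymbol m)\le V\Big(2\pi\sqrt{\rho DM}+\sqrt{2k\bar PM}\Big).\tag{11}$$

The theorem then follows from the Cauchy–Schwarz inequality and $\sum_sq_s=T$.

Shedding all demand and all supply is feasible and causes no flow, so $0\le Q\le VD$. Inequality (11) is thus immediate if $DM=0$, or if $\alpha:=\pi\sqrt{\rho M/D}$ exceeds 1. Otherwise, combine an optimal solution for $Q(\boldsymbol m)$ with total shedding, using weights $1-\alpha$ and $\alpha$. The result costs at most $Q(\boldsymbol m)+\alpha VD$, and its flows are at most $(1-\alpha)F_l$ in absolute value.

Let $\boldsymbol\xi:=\boldsymbol p-\boldsymbol m$. For $j\ge0$, let class $j$ contain the units with $2^{-j-1}\bar P<\bar P_g\le2^{-j}\bar P$. Its total variance $S_j$ and total mean production $M_j$ satisfy $S_j\le2^{-j}\bar PM_j$. Apply Proposition 2 to each class with

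$$r_j:=\alpha\,2^{-j-2}\bar P/\rho,$$

taking for $\mathcal E$ the vectors that sum to zero and cause no flow on exempt lines. Let $\boldsymbol\eta$ collect the minimizers.

Consider a line $l$ that is not exempt, and let $j_0$ be the first class containing a unit with $A_{lg}\ne0$. If there is no such class, its flow is unchanged. Otherwise, Assumption 2 gives

$$|(A\boldsymbol\eta)_l|\le\sum_{j\ge j_0}r_j=\alpha\,2^{-j_0-1}\bar P/\rho\le\alpha F_l.$$

Let $\boldsymbol\delta:=\boldsymbol\xi-\boldsymbol\eta$. For each unit, add $\delta_g^+$ to production shedding and $\delta_g^-$ to load shedding at bus $n(g)$. The net injections change by $\boldsymbol\eta$, so the resulting solution is feasible for $Q(\boldsymbol p)$.

Since $\sum_g\delta_g=\sum_g\xi_g$ has mean zero,

$$\mathbb E\sum_g\delta_g^-=\frac12\mathbb E\|\boldsymbol\delta\|_1\le\sum_j\Big(\frac{\pi^2S_j}{4r_j}+\frac12\sqrt{\pi kS_j}\Big)\le\frac{\pi^2\rho M}\alpha+\sqrt{\frac{\pi k\bar PM}2}.$$

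The last step uses $\sum_j\sqrt{2^{-j}M_j}\le\sqrt{2M}$. Adding $\alpha D$ and multiplying by $V$ gives (11). □

**Proof of Lemma 2** Put $r:=\sqrt2\pi/\beta$. For a nonempty set $\mathcal J$ of units, let $A_{\mathcal J}$ consist of the corresponding columns of $A_\sigma$. Let $\boldsymbol\eta$ be the point of $\{\boldsymbol y\in\mathbb R^{\mathcal J}:\|A_{\mathcal J}\boldsymbol y\|_\infty\le r\}$ nearest to $\boldsymbol Y$, and put $Z:=\mathbb E[\boldsymbol\eta\boldsymbol Y^T]$.

The coordinates of $\boldsymbol Y$ are orthonormal random variables. Bessel's inequality, and (9) with $k=0$, therefore give

$$\|Z^T\boldsymbol a\|_2\le r\ \text{ for each row }\boldsymbol a\text{ of }A_{\mathcal J},\qquad\|I-Z\|_F^2\le\mathbb E\|\boldsymbol Y-\boldsymbol\eta\|_2^2\le\frac{\beta^2|\mathcal J|}8.$$

Let $\Pi$ be the orthogonal projection onto the left singular vectors of $Z$ with singular value at least $1/2$. Then $\|\Pi\boldsymbol a\|_2\le2r$. Each remaining left singular vector $\boldsymbol w$ satisfies $\|(I-Z)^T\boldsymbol w\|_2\ge1/2$, so $\operatorname{tr}(I-\Pi)\le\beta^2|\mathcal J|/2$. Hence at most half of the rows of $I-\Pi$ have norm greater than $\beta$.

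Let $\mathcal J_0$ contain all units. Given $\mathcal J_j$, with projection $\Pi_j$, let $\mathcal J_{j+1}$ index those rows. The sets become empty after at most $1+\log_2G$ steps. For $\boldsymbol y^0\in\mathbb R^G$, decompose recursively

$$\boldsymbol y^j=\Pi_j\boldsymbol y^j+\boldsymbol\delta^j+\boldsymbol y^{j+1},$$

where $\boldsymbol\delta^j$ and $\boldsymbol y^{j+1}$ are the parts of $(I-\Pi_j)\boldsymbol y^j$ supported on $\mathcal J_j\setminus\mathcal J_{j+1}$ and on $\mathcal J_{j+1}$. Define $\Phi\boldsymbol y^0:=\sum_j\boldsymbol\delta^j$.

We have $\|\Pi_j\boldsymbol y^j\|_2^2+\|\boldsymbol y^{j+1}\|_2^2\le\|\boldsymbol y^j\|_2^2$. Since the $\boldsymbol\delta^j$ have disjoint supports, $\|\Phi\boldsymbol y^0\|_\infty\le\beta\|\boldsymbol y^0\|_2$. Furthermore,

$$\|A_\sigma(I-\Phi)\boldsymbol y^0\|_\infty\le2r\sum_j\|\Pi_j\boldsymbol y^j\|_2\le2r\sqrt{1+\log_2G}\,\|\boldsymbol y^0\|_2.$$

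As $2r<9/\beta$, these are the required bounds on the rows. □

**Proof of Proposition 3** Scale so that $\bar P=1$, and let $\Lambda:=\{A^T\boldsymbol\nu:\|\boldsymbol\nu\|_1\le1\}$. By the minimax theorem, the minimum equals

$$\mathcal R=\max_{\boldsymbol\lambda\in\Lambda}\sum_g\big[(1-\alpha)m_g\lambda_g-p_g\lambda_g^+\big].$$

We symmetrize while keeping a negative offset, as in [13]. By Jensen's inequality, replacing $\boldsymbol m$ with an independent copy $\boldsymbol p'$ of $\boldsymbol p$ does not decrease the expectation. Let $\varphi(\lambda):=((1-\alpha)\lambda+\lambda^+)/2$, which is 1-Lipschitz. Then

$$\begin{aligned}(1-\alpha)p'\lambda-p\lambda^+&=(p'-p)\varphi(\lambda)+\tfrac12(p+p')\big((1-\alpha)\lambda-\lambda^+\big)\\&\le(p'-p)\varphi(\lambda)-\tfrac\alpha2|p'-p||\lambda|.\end{aligned}$$

Given $\sigma_g:=|p'_g-p_g|$, the differences $p_g'-p_g$ are distributed as $\varepsilon_g\sigma_g$. Theorem 9 gives

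$$\mathbb E\mathcal R\le\mathbb E\max_{\|\boldsymbol\nu\|_1\le1}\Big[\boldsymbol\nu^TA_\sigma\boldsymbol\varepsilon-\frac\alpha2\|A_\sigma^T\boldsymbol\nu\|_1\Big].$$

Condition on $\boldsymbol\sigma$, and take $\Phi$ from Lemma 2 with $\beta:=\alpha/(4\sqrt\ell)$. By Hoeffding's inequality, the event $\|\Phi\boldsymbol\varepsilon\|_\infty>\alpha/2$ has probability at most $2Ge^{-2\ell}\le2/G$. The maximum never exceeds $G$, so this event contributes at most 2.

Outside this event, $\boldsymbol\nu^TA_\sigma\Phi\boldsymbol\varepsilon\le\frac\alpha2\|A_\sigma^T\boldsymbol\nu\|_1$, so the maximum is at most $\|A_\sigma(I-\Phi)\boldsymbol\varepsilon\|_\infty$. By the maximal inequality for subgaussian variables, this norm has expectation at most

$$\sqrt{2\ln(2L)}\cdot9\sqrt{1+\log_2G}/\beta\le C\ell^{3/2}/\alpha.\qquad\square$$

**Proof of Theorem 3** Fix a state and an optimal solution at $\boldsymbol m$. At each bus this solution uses some fraction of the available supply. Multiply $W_n$, and the productions $p_g$ and $m_g$ at that bus, by this fraction. Excess supply can always be shed, so it suffices to consider the scaled quantities. Let $\boldsymbol d$ be the demand served by this solution.

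Attach a new reference bus to the old one by a single line. This adds a row of ones to $A$. Apply Proposition 3 to the enlarged network, and let $\boldsymbol y$ and $\mathcal R$ be the minimizer and the minimum. We build a feasible solution in three steps.

1. Use supplies $\boldsymbol y$ and $(1-\alpha)\boldsymbol W$, and serve $(1-\alpha)\boldsymbol d$. The imbalance is at most $\mathcal R$, and the flows are at most $F_l+\mathcal R$ in absolute value.
2. Reduce supply or demand, whichever is larger, until they balance. Since $|H_{ln}|\le1$, the flows are now at most $F_l+2\mathcal R$.
3. Divide all supplies and served demands by $1+2\mathcal R/F$.

The result satisfies (3), (4) and (7). The three steps reduce served demand by at most $\alpha D+\mathcal R+2D\mathcal R/F$. Hence

$$\mathbb EQ(\boldsymbol p)-Q(\boldsymbol m)\le V\Big(\alpha D+\frac{C\bar P\ell^{3/2}}\alpha\Big(1+\frac{2D}F\Big)\Big).$$

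For $D>0$, choose $\alpha^2=\bar P\ell^{3/2}(1/D+1/F)$. If $D=0$, or if this $\alpha$ exceeds $1/2$, use $0\le Q\le VD$ instead. In all cases,

$$\mathbb EQ(\boldsymbol p)-Q(\boldsymbol m)\le CV\ell^{3/4}\Big(D\sqrt{\bar P/F}+\sqrt{\bar PD}\Big).\tag{12}$$

Summing over states with the Cauchy–Schwarz inequality gives (8). □

**Proof of Theorem 4** Fix a state and let $r:=\rho_0^{2/3}F$, so that $2r\le F$. Take an optimal solution for $Q^{AC}(\boldsymbol m;2r)$, with angle differences $\theta_l$. Apply Proposition 2 to $\boldsymbol\xi=\boldsymbol p-\boldsymbol m$, with susceptances $B_l\cos\theta_l\ge B_l/2$ and the subspace of vectors that sum to zero. As in the proof of Theorem 2, reducing $\boldsymbol\xi$ to the minimizer $\boldsymbol\eta$ requires expected load shedding of at most

$$\frac{\pi^2\bar PM}{4r}+\frac12\sqrt{\pi\bar PM}\le3\rho_0^{1/3}M+\sqrt{\bar PM}.$$

Add to the bus angles those of the linear flow caused by $\boldsymbol\eta$. The angle difference on line $l$ changes by $\vartheta_l$, where $|\vartheta_l|\le2r/B_l<\pi/3$. By Taylor's theorem, the AC flow differs from its linearization by at most

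$$B_l\vartheta_l^2/2\le2r^2/B_l\le r.$$

The new flow is thus at most $F_l$ in absolute value. The new angle difference is less than $2\pi/3$ and its sine is at most $\sin(\pi/3)$, both in absolute value, so it lies in $[-\pi/3,\pi/3]$.

Cover the Taylor remainder of each line by load shedding at one end and production shedding at the other. This adds load shedding of at most $2Lr^2/F=2\rho_0^{1/3}L\bar P$. Summing over states completes the proof. □

**Proof of Theorem 5** Fix $\boldsymbol u\in\mathcal U$ and a scenario $i$. The value $\check h_i(\boldsymbol u)$ is the mean cost of a mixture of scenario solutions whose first-stage mean is $\boldsymbol u$. Let $(\boldsymbol u_g,\bar c_g,\boldsymbol m_g)$ be the mean of this mixture for unit $g$. By convexity,

$$\sum_g\bar c_g+\sum_tQ_{i,t}(\boldsymbol m_t)\le\check h_i(\boldsymbol u).$$

Draw the triples of Assumption 3 independently across units, and apply (11) or (12) in each period. The distribution of $\boldsymbol v$ does not depend on $i$. Summing over scenarios gives

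$$\mathbb E\sum_iq_ih_i(\boldsymbol v)\le\sum_iq_i\check h_i(\boldsymbol u)+\bar\Gamma.\tag{13}$$

Minimizing over $\boldsymbol u$ proves (a).

For (b), let $\boldsymbol x^*$ be the limit and let $\boldsymbol u^*:=\boldsymbol u(\boldsymbol x^*)$. Optimality gives $\boldsymbol u^*\in\partial f_i(\boldsymbol x_i^*)$, that is,

$$f_i(\boldsymbol x^*_i)=(\boldsymbol x_i^*)^T\boldsymbol u^*-q_i\check h_i(\boldsymbol u^*)\qquad\forall i.$$

These conditions make $\boldsymbol u^*$ the unique minimizer of $\sum_iq_i\check h_i(\boldsymbol u)+\frac\mu2\|\boldsymbol u-\boldsymbol u_0\|_2^2$ on $\mathcal U$. In particular, $a:=\sum_iq_i\check h_i(\boldsymbol u^*)$ is not random. We also have

$$f_0^0(\boldsymbol x^*)\le-\sum_i(\boldsymbol x_i^*)^T\boldsymbol u^*+\frac\mu2\operatorname{diam}(\mathcal U)^2.$$

By continuity, the lower bounds therefore converge to a value of at least $a-\mu\operatorname{diam}(\mathcal U)^2/2$.

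The map $\boldsymbol u(\cdot)$ is continuous, and so are the polyhedral functions $\check h_i$ on $\mathcal U$. Fix $\zeta>0$. By (13), every sufficiently late candidate has conditional expected cost at most $a+\bar\Gamma+\zeta$. All candidates cost at least $z^*$. By Markov's inequality, such a candidate costs at most $a+\bar\Gamma+2\zeta$ with conditional probability at least $\zeta/(a+\bar\Gamma+2\zeta-z^*)>0$. The conditional Borel–Cantelli lemma shows that one is drawn with probability 1. Since $\zeta$ is arbitrary, (b) follows. □

**Proof of Theorem 6** Each of $J$ buses hosts $m$ units. Every unit has production range $[0,1]$, zero marginal cost and a first-stage commitment cost $K$. A single binary variable has its distribution determined by its mean, so Assumption 3 holds.

A scenario specifies the set $\Omega_j$ of available units at each bus $j$. Units are available independently with probability $1/2$. The renewable supply at bus $j$ is $(m-|\Omega_j|)/2$.

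For a commitment $\boldsymbol v$, put $\chi_g:=2v_g-1$, and let $w_j$ be the sum of the $\chi_g$ at bus $j$. The commitment cost at this bus is $K(m+w_j)/2$. Its available supply is

$$a_j=\frac m2+\frac12\sum_{g\in\Omega_j}\chi_g=\frac m2+\frac{w_j+R_j}4\in[0,m].$$

For every fixed $\boldsymbol v$, the $R_j$ are independent sums of $m$ uniform signs.

Both relaxations can ensure $a_j\ge(m-1)/2$ at a commitment cost of $Km/2$ per bus. Unit decomposition commits one half of each unit. Scenario decomposition chooses, in each scenario, signs with $|\sum_{g\in\Omega_j}\chi_g|\le1$ for all $j$, and gives equal weight to $\boldsymbol\chi$ and $-\boldsymbol\chi$.

(a) Connect each bus to a hub with renewable supply $Jm$ by a line of limit $m$. Give each of the $J$ buses demand $3m/2$, and let $K=V/4$. The load shed at bus $j$ is $(m/2-a_j)^+$. Both relaxations thus have value at most $VJ(m/8+1/2)$.

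For any commitment, the expected cost at bus $j$ is

$$\frac V8(m+w_j)+\frac V4\mathbb E(w_j+R_j)^-=\frac V8\big(m+\mathbb E|w_j+R_j|\big)\ge\frac V8\big(m+\sqrt{m/3}\big).$$

Here we used symmetry and the bound $\mathbb E|R_j|\ge(\mathbb ER_j^2)^{3/2}/(\mathbb ER_j^4)^{1/2}$. For $m\ge192$, the gap is at least $VJ\sqrt{m/3}/16\ge V\mathsf D\sqrt\rho/42$.

(b) Let $J=m$ and $K=V/2$. Connect each bus to a source by a line of limit $m$, and to a sink by a line of limit $2m$. All susceptances are 1. The source has renewable supply $Jm$, and the sink has demand $2Jm$.

Under (7), bus $j$ injects some $y_j\in[0,a_j]$. If $\Theta$ is the angle difference between source and sink, its two lines carry $(\Theta-y_j)/2$ and $(\Theta+y_j)/2$. The limits require $\Theta\le2m+\min_jy_j$. Equality with $\boldsymbol y=\boldsymbol a$ is feasible, so the least possible load shedding is

$$Jm-\frac J2\min_ja_j-\frac12\sum_ja_j.$$

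Both relaxations thus have value at most $VJ(3m/4+1/2)$.

The function $\boldsymbol w\mapsto\mathbb E\min_j(w_j+R_j)$ is concave and invariant under permutations. It is therefore at most $\frac1J\sum_jw_j-\mathbb E\max_jR_j$. Substituting this bound, the terms in $\boldsymbol w$ cancel, and every commitment costs at least

$$VJ\Big(\frac{3m}4+\frac18\mathbb E\max_jR_j\Big).$$

The normal approximation of $\mathbb P[R_j\ge x\sqrt m]$ is asymptotically exact for $x=o(m^{1/6})$ [10, Ch. VII]. Hence $\mathbb P[R_j\ge\sqrt{m\ln m}]=m^{-1/2+o(1)}$, and the maximum of the $m$ variables $R_j$ exceeds this level with probability tending to 1. Its negative part has mean at most $\sqrt m$. Thus $\mathbb E\max_jR_j\ge\frac12\sqrt{m\ln m}$ for large $m$. Since $\ell\le3\ln m$ for large $m$, the claim follows. □
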